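# The Power of Variables in Size-Bounded Congruence Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus CC(𝒳) of Leidinger and Weidenbach works on non-ground classes, but it is designed to prove only what follows from the ground instances below a given bound. Non-ground terms below the same size bound can prove more, because a derived equation may be instantiated again. We determine how much more.

For a fixed finite set of equations and $1\le k\le n$, a ground equation derivable with terms of size at most $n$ and at most $k$ variables per equation follows from ground instances of size $2^{2^{O(n\log(k+1))}}$. We construct one set of equations that attains this bound for all $k$, up to the constant in the top exponent. Its hard equalities are derivable with size $O(n)$ and $k$ variables, and need size $2^{2^{\Omega(n\log(k+1))}}$ already with $k-1$ variables. Consequently, a terminating variant of CC(𝒳) that does not inherit constraints proves, with bound $O(n)$, equalities for which CC(𝒳) needs bound $2^{2^{\Omega(n\log n)}}$. For linear equations the worst-case ground bound is only $2^{\Theta(n)}$.

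## 1 Introduction

A bound on the size of terms is the simplest way to make equational reasoning terminate. Instantiation-based methods apply the bound to ground terms. They instantiate the input equations $E$ within a finite set $\mathcal M$ and run congruence closure (CC) [11]. The calculus CC(𝒳) of Leidinger and Weidenbach [10] avoids the explicit grounding, but its soundness and completeness results refer to the same ground congruence. To stay within that congruence, each new class inherits the constraints of its parents.

This suggests an improvement. A derived equation is valid for all values of its variables, whatever the size of the terms used to derive it. So one can forget the inherited constraints and bound only the terms that are stored. In this paper we determine the worst-case gain of this change, and of any method whose inferences are equational derivations within the size bound.

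A binary counter shows the effect. Write $x{:}R$ for the list with head $x$ and tail $R$, and $\epsilon$ for the empty list. For $p\in\{0,1\}$ and variables $L,R,x$, take

$$
\begin{aligned}
P_p(L,1{:}R,x)&\approx P_p(0{:}L,R,x), & Q_p(0{:}L,R,x)&\approx Q_p(L,0{:}R,x),\\
P_p(L,0{:}R,x)&\approx Q_p(L,1{:}R,\mathsf s(x)), & Q_p(\epsilon,R,x)&\approx P_p(\epsilon,R,x),
\end{aligned}
$$

together with $P_0(L,\epsilon,x)\approx P_1(L,\epsilon,x)$. Let $C_j$ be the list of the $n$ bits of $j$, least significant first. For $j<2^n-1$, the equations rewrite $P_p(\epsilon,C_j,x)$ to $P_p(\epsilon,C_{j+1},\mathsf s(x))$. The equation

$$P_0(\epsilon,C_j,x)\approx P_1(\epsilon,C_j,x)$$

follows directly for $j=2^n-1$. For smaller $j$ it follows from the case $j+1$ under $x\mapsto\mathsf s(x)$. Thus $P_0(\epsilon,C_0,0)\approx P_1(\epsilon,C_0,0)$ is derivable with one variable and terms of size at most $2n+5$.

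Ground reasoning cannot do this. In every term equal to $P_0(\epsilon,C_0,0)$, the list $L$ consists of $i$ zeros, $R$ consists of $n-i$ bits, and the last argument is $\mathsf s^j(0)$. Here $j$ has the bits $1^iR$ under a symbol $P_p$, and $0^iR$ under a symbol $Q_p$. The index $p$ can therefore change only when $j=2^n-1$, so $\mathcal M$ must contain a term of size greater than $2^n$.

For linear equations we prove that a single exponential is the worst case. In general the gap is much larger. We give one finite set $E^*$ and, for all $1\le k\le n$, a ground equation of size $O(n)$ with the following properties, where $T=(k+1)^n-1$.

- It has a derivation with at most $k$ variables per equation and terms of size at most $10n+10$.
- Every derivation with fewer than $k$ variables per term contains $2^T$ different terms of size at least $2^{T+1}$.
- CC and CC(𝒳) prove it only if $\mathcal M$ contains $2^T$ terms of size at least $2^{T+1}$, however $\mathcal M$ is chosen.

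An upper bound shows that removing all variables never costs more than $2^{T^{O(1)}}$. In this sense, removing one variable can be as expensive as removing all of them.

**Related Work:** The appendix of [10] has examples in which CC(𝒳) saves little or produces more classes than CC. That paper does not quantify what is lost by inheriting constraints. Hurd's classes with logic variables [8] have no constraints and no size bound. Our variant lies between the two calculi.

It is classical that lemmas with variables shorten proofs. Statman [14] proved a non-elementary gap between proofs with quantified lemmas and Herbrand disjunctions. For resolution the gap is exponential [2], and Navarro Pérez and Voronkov [12] use counters to separate resolution from grounding. Krajíček and Pudlák [9] bound term depth in terms of proof length. Plaisted and Zhu [13] analyse strategies in terms of the ground instances that a proof needs. We compare term sizes on both sides, with no restriction on proof length.

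Our general upper bound is the standard unfolding of lemmas, combined with counting. A gap of $2^{2^{\Omega(n)}}$ results from combining a binary counter with the substitution $x\mapsto g(x,x)$, an idea that we regard as folklore. To our knowledge, the exact dependence on $k$, the separation of $k$ from $k-1$ variables, and the single exponential upper bound for linear equations are new.

Two results in other settings are close in spirit. Hirsch, Hodkinson and Maddux [7] show that each additional variable makes more first-order sentences provable. Valid ground equations are always provable without variables, so our hierarchy is necessarily quantitative. Bridson and Riley [5] obtain exponential gaps for group presentations by letting the base point of a loop move, which resembles the example above. We also borrow two techniques: the reversible execution of a recursion [4], and the search for an intermediate line in a proof [3, 6].

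Section 2 fixes the notation. Section 3 presents the variant of CC(𝒳). Section 4 gives the upper bounds, Theorems 5 and 6, and Section 5 gives the lower bound, Theorem 11. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

We use a finite signature $\Omega$ with at least one constant and a finite set $E$ of equations. The size of a term is its number of symbol occurrences, variables included. The set $\mathcal M_n$ consists of the ground terms of size at most $n$. This is the choice of $\mathcal M$ in the evaluation of [10], with $n=\operatorname{size}(\beta)$. By $\operatorname{gnd}_{\mathcal M}(E)$ we denote the ground instances of $E$ with both sides in $\mathcal M$.

A term is *linear* if no variable occurs in it twice, and an equation is linear if both sides are. We use Birkhoff's theorem in the following form: $E\models u\approx v$ iff $u$ and $v$ are joined by a chain of rewrite steps that apply equations of $E$ in either direction [1].

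**Definition 1 (Bounded Derivation).** A *derivation* from $E$ is a sequence of equations. Each is an instance of an equation of $E$, or has the form $u\approx u$, or follows from earlier equations by one of these rules:

- **Symmetry:** from $u\approx v$ infer $v\approx u$.
- **Transitivity:** from $u\approx t$ and $t\approx v$ infer $u\approx v$.
- **Congruence:** from $u_i\approx v_i$ for $1\le i\le j$ infer $f(u_1,\dots,u_j)\approx f(v_1,\dots,v_j)$.
- **Instance:** from $u\approx v$ infer $u\theta\approx v\theta$.

We write $E\vdash_{n,k}u\approx v$ if $u\approx v$ has a derivation in which every side has size at most $n$ and every equation has at most $k$ distinct variables. We write $\vdash_n$ if only the size is bounded, so $\vdash_n$ equals $\vdash_{n,2n}$.

Since $\mathcal M_n$ is closed under subterms, the completeness of CC [11] shows that for $u,v\in\mathcal M_n$ we have $E\vdash_{n,0}u\approx v$ iff $\operatorname{gnd}_{\mathcal M_n}(E)\models u\approx v$.

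**Definition 2 (Ground Bound).** The number $\operatorname{gb}_E(n,k)$ is the least $n'$ such that $\operatorname{gnd}_{\mathcal M_{n'}}(E)\models u\approx v$ for all ground $u,v$ with $E\vdash_{n,k}u\approx v$.

We recall what we need of CC(𝒳) [10, Section 3]. A *class* is a finite set of constrained terms $\Gamma\parallel u$, where $\Gamma$ is a conjunction of atoms $t\in\mathcal M$. A variable is *separating* if it occurs in all terms of the class, and *free* if it occurs in some but not all. A *ground class* is obtained by fixing ground values for the separating variables and collecting all ground instances whose constraints are true. The class $\operatorname{norm}(A)$ contains the terms of $A$ and a copy of them in which the free variables are renamed.

Initially, each equation $u\approx v$ gives a class $\{u,v\}$ under the constraint $u\in\mathcal M\wedge v\in\mathcal M$. Each function symbol gives a class $\{f(\bar x)\}$ under the constraint $f(\bar x)\in\mathcal M$. Two rules create further classes.

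- *Merge* unifies terms $\Gamma\parallel u\in A$ and $\Delta\parallel v\in B$. It conjoins $\Gamma\wedge\Delta$ to all constraints of $\operatorname{norm}(A)\cup\operatorname{norm}(B)$ and applies the unifier.
- *Deduction* takes terms $f(\bar u)\in A$ and $f(\bar v)\in B$, and for each $i$ two terms $u_i',v_i'$ of one normal class. With a simultaneous most general unifier $\mu$ of $\bar u=\bar u'$ and $\bar v=\bar v'$, it creates $\{f(\bar u'),f(\bar v')\}\mu$ under the conjunction of all constraints involved.

A third rule, *Subsumption*, only deletes classes.

## 3 CC°(𝒳): Classes without Inherited Constraints

Fix $n\ge1$. In the variant CC°(𝒳), a term $u$ carries only its own constraint $u\in\mathcal M_n$. A class is therefore just a nonempty finite set of terms of size at most $n$.

**Definition 3 (Covering).** A class $A$ *covers* a pair $(u,v)$ if $\{u,v\}\subseteq\operatorname{norm}(A)\theta$ for some substitution $\theta$. A class $B$ *subsumes* $A$ if it covers every pair that $A$ covers.

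For $u,v\in\mathcal M_n$, covering means membership in a common ground class. Subsumption is tested by matching pairs of terms of the two normal classes.

The initial state contains the class $\{x\}$, and a class $\{u,v\}$ for each $u\approx v\in E$ whose sides have size at most $n$. In the first two rules below, the normal classes are taken as variable-disjoint copies, and the new class $C$ must not be subsumed by a class of $\Pi$.

**Merge** $\quad\Pi\Rightarrow\Pi\cup\{C\}$

provided $A,B\in\Pi$, $u\in\operatorname{norm}(A)$, $v\in\operatorname{norm}(B)$, $\mu=\operatorname{mgu}(u,v)$, $\operatorname{size}(u\mu)\le n$, and $C$ consists of the terms of size at most $n$ in $(\operatorname{norm}(A)\cup\operatorname{norm}(B))\mu$.

**Deduction** $\quad\Pi\Rightarrow\Pi\cup\{C\}$

provided $A_i\in\Pi$ and $u_i,v_i\in\operatorname{norm}(A_i)$ for all $i$, and both terms of $C=\{f(\bar u),f(\bar v)\}$ have size at most $n$.

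**Subsumption** $\quad\Pi\Rightarrow\Pi\setminus\{A\}$

provided $A\in\Pi$ is subsumed by another class of $\Pi$.

**Lemma 4 (CC°(𝒳) Computes $\vdash_n$).** *Every run of CC°(𝒳) terminates. For terms $u,v$ of size at most $n$, some class of the final state covers $(u,v)$ iff $E\vdash_n u\approx v$.*

In particular, CC°(𝒳) is sound for $E$ and finds every equality in $\mathcal M_n$ that follows from $\operatorname{gnd}_{\mathcal M_n}(E)$. Its advantage over the ground congruence is measured by $\operatorname{gb}_E(n,2n)$.

## 4 Upper Bounds

Each use of Instance can multiply the size of the underlying ground instances by $n$. The number of nested uses is bounded by the number of equations within the bounds.

**Theorem 5 (General Equations).** *Let $K=(|\Omega|+k+1)^{2n}$, and let $a\ge2$ bound the arities in $\Omega$. If $u,v$ are ground and $E\vdash_{n,k}u\approx v$, then $u\approx v$ follows from at most $a^K$ ground instances of $E$ with sides of size at most $n^{K+1}$. For fixed $\Omega$ and $k\ge1$, both numbers are $2^{2^{O(n\log(k+1))}}$.*

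For linear equations, Instance can be restricted so that it increases sizes only additively. This removes one exponential. The number of linear equations can still be $2^{\Theta(n\log n)}$, because the two sides may permute the variables. However, the derivable permutations form groups, and chains of subgroups are short. This removes the logarithm as well.

**Theorem 6 (Linear Equations).** *If all equations of $E$ are linear, then for all $n\ge2$ and all $k$,*

$$\operatorname{gb}_E(n,k)=O\bigl(n^2\log n\cdot(|\Omega|+2)^n\bigr).$$

The example in the introduction is linear and has $\operatorname{gb}_E(2n+5,1)>2^n$. So the worst case for a fixed linear set is $2^{\Theta(n)}$, and one variable suffices to reach it.

## 5 The Lower Bound

The set $E^*$ describes a depth-first traversal of a complete binary tree. The current depth is stored in a counter with $n$ digits in base $k+1$. The signature is fixed, so the digits are terms, and a separate list records their order. On each descent, every nonzero digit is doubled in size and marked with the direction taken.

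A derivation can represent the $k$ nonzero digits by $k$ variables and never see them grow. With fewer variables it has to write out one digit in full, and this happens at every leaf.

The *constructors* are the constants $0,\epsilon$, the unary symbols $\mathsf s,\mathsf d$, and the binary symbols $g_0,g_1$ and "$:$". The *control symbols* have arity four. They are $G_0,G_2$, $N_0,N_1,N_2$, and $I_m,J_m,W_m$ for each of four *modes* $m$:

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $(p_m,b_m,q_m)$ | $(0,0,0)$ | $(1,0,2)$ | $(1,1,0)$ | $(2,1,2)$ |

The symbols $N_0,N_1,N_2$ stand for the visits to a node before, between and after its children. Mode $m$ links visit $p_m$ of a node to visit $q_m$ of its child $b_m$.

Let $U,V,L,R,x,y,z$ be variables. Put $\gamma_m=\mathsf d(g_{b_m}(x,x))$, and let $(\alpha,\alpha')$ range over the two pairs $(0,0)$ and $(\mathsf d(x),\gamma_m)$. Let $H$ range over all symbols $N_p,I_m,J_m$. The set $E^*$ consists of the following equations, for all indices for which the symbols exist.

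$$
\begin{array}{rrcl}
(1)&G_p(\mathsf s(z),x,V,R)&\approx&G_p(z,\mathsf s(x),\mathsf d(\mathsf s(x)){:}V,R)\\
(2)&G_p(0,x,V,R)&\approx&N_p(\epsilon,0{:}\mathsf d(\mathsf s(x)){:}V,\epsilon,R)\\
(3)&H(U,x{:}V,L,R)&\approx&H(x{:}U,V,L,R)\\
(4)&N_p(U,V,L,x{:}R)&\approx&N_p(U,V,x{:}L,R)\\
(5)&N_{p_m}(U,V,\epsilon,R)&\approx&I_m(U,V,\epsilon,R)\\
(6)&I_m(x{:}U,\epsilon,L,x{:}R)&\approx&I_m(x{:}U,\epsilon,0{:}L,R)\\
(7)&I_m(x{:}U,y{:}V,L,x{:}R)&\approx&J_m(x{:}U,y{:}V,L,y{:}R)\\
(8)&J_m(U,V,0{:}L,R)&\approx&J_m(U,V,L,0{:}R)\\
(9)&J_m(\epsilon,V,\epsilon,R)&\approx&W_m(\epsilon,V,\epsilon,R)\\
(10)&W_m(U,\alpha{:}V,L,R)&\approx&W_m(\alpha'{:}U,V,L,R)\\
(11)&W_m(U,V,L,\alpha{:}R)&\approx&W_m(U,V,\alpha'{:}L,R)\\
(12)&W_m(\gamma_m{:}U,\epsilon,L,\epsilon)&\approx&N_{q_m}(\gamma_m{:}U,\epsilon,L,\epsilon)\\
(13)&I_1(\epsilon,V,L,\epsilon)&\approx&I_4(\epsilon,V,L,\epsilon)
\end{array}
$$

Equations (1) and (2) generate the list of digits. Equations (3) and (4) move pointers through this list and through the counter. Equations (5)–(8) increment the counter, and (9)–(12) double the digits. Equation (13) turns the traversal around when the counter overflows. Both sides of each equation have the same variables.

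Fix $1\le k\le n$ and put $T=(k+1)^n-1$. We write $[u_1,\dots,u_j]$ for $u_1{:}\cdots{:}u_j{:}\epsilon$ and $[u]^i$ for the list of $i$ copies of $u$. Juxtaposition denotes concatenation. The equation to be proved is $t_0\approx t_2$, where

$$t_p=G_p(\mathsf s^{k-1}(0),\,0,\,\epsilon,\,[0]^n).$$

Each side has size $2n+k+4$.

A *node* is a word $w\in\{0,1\}^*$ with $|w|\le T$. It is a *leaf* if $|w|=T$, and the empty word is $\lambda$. The digits at $w$ are $a_0^w=0$ and, for $1\le i\le k$,

$$a_i^\lambda=\mathsf d(\mathsf s^{k+1-i}(0)),\qquad a_i^{wb}=\mathsf d(g_b(t,t))\ \text{ if } a_i^w=\mathsf d(t).$$

They are pairwise distinct. Let $D^w=[a_0^w,\dots,a_k^w]$. For $0\le j\le T$, let $C_j^w$ list the $n$ digits of $j$ in base $k+1$, least significant first, with $a_i^w$ for the digit $i$. A pair $(U,V)$ *splits* a list if that list is the reverse of $U$ followed by $V$.

**Definition 7 (Blocks and Configurations).** The *blocks* are the following sets of ground terms. Their elements are the *configurations*.

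- $[G_p]$ contains $G_p(\mathsf s^{k-1-j}(0),\mathsf s^j(0),[a^\lambda_{k-j+1},\dots,a^\lambda_k],[0]^n)$ for $0\le j<k$.
- $[N_p,w]$ contains $N_p(U,V,L,R)$ if $(U,V)$ splits $D^w$ and $(L,R)$ splits $C^w_{|w|}$.
- $[I_m,w]$ contains $I_m(U,V,[0]^i,R)$ if $(U,V)$ splits $D^w$ and $C^w_{|w|}=[a_k^w]^iR$.
- $[J_m,w]$ contains $J_m(U,V,[0]^i,R)$ if $(U,V)$ splits $D^w$ and $C^w_{|w|+1}=[0]^iR$.
- $[W_m,w]$ contains $W_m(U',V,L',R)$ if $(U,V)$ splits $D^w$, $(L,R)$ splits $C^w_{|w|+1}$, and $U',L'$ arise from $U,L$ by replacing each entry $a_i^w$ with $a_i^{wb_m}$.

For a leaf $w$ we admit only the four blocks $[N_0,w]$, $[I_1,w]$, $[I_4,w]$ and $[N_2,w]$.

Equations can be applied in both directions, so we must exclude shortcuts through the tree.

**Lemma 8 (The Blocks Form a Path).** *Every rewrite step with $E^*$ from a configuration takes place at the root and yields a configuration. The blocks are disjoint and can be arranged in a simple path from $[G_0]$ to $[G_2]$ such that each step stays in its block or moves to an adjacent one. For each leaf $w$, the blocks $[N_0,w]$, $[I_1,w]$, $[I_4,w]$, $[N_2,w]$ are consecutive. A step between the middle two uses (13), and a step leaving the four blocks uses (12).*

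**Lemma 9 ($k$ Variables Suffice).** *$E^*\vdash_{10n+10,\,k}\,t_0\approx t_2$, by a derivation with $O(nT)$ equations.*

The converse needs care, since a variable may stand for a whole list of digits. We locate, for each leaf, an equation whose validity forces the list of digits to be written out.

**Lemma 10 (Fewer Variables Do Not Suffice).** *Every derivation of $t_0\approx t_2$ from $E^*$ in which each side has fewer than $k$ variables contains at least $2^T$ different sides of size at least $2^{T+1}$.*

Together with Theorem 5, the two lemmas give the main result.

**Theorem 11 (The Cost of a Variable).** *For all $1\le k\le n$ there is a ground equation derivable from $E^*$ with size bound $10n+10$ and $k$ variables that needs size bound at least $2^{(k+1)^n}$ with $k-1$ variables. Moreover, uniformly for $n\ge20$ and $1\le k\le 2n$,*

$$\operatorname{gb}_{E^*}(n,k)=2^{2^{\Theta(n\log(k+1))}}.$$

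For CC and CC(𝒳), no other term ordering and no selection of instances avoids the blow-up.

**Corollary 12 (Comparison of the Calculi).** *Consider the input $E^*$ and $1\le k\le n$.*

1. *With bound $10n+10$, every final state of CC°(𝒳) has $t_0,t_2$ in a common ground class.*
2. *For any $\mathcal M$, if $\operatorname{gnd}_{\mathcal M}(E^*)\models t_0\approx t_2$, then $\mathcal M$ contains $2^T$ terms of size at least $2^{T+1}$.*
3. *For any $\mathcal M$, if CC(𝒳) produces a class with $t_0,t_2$ in a common ground class, then that class has at least $2^T$ terms, and $\mathcal M$ contains $2^T$ terms of size at least $2^{T+1}$.*

For $k=n$ the two size bounds are $10n+10$ and at least $2^{(n+1)^n}$.

## 6 Discussion and Conclusion

We have measured what CC(𝒳) gives up by reproducing the ground congruence exactly. Without inherited constraints, the calculus still terminates and still finds all equalities of that congruence. On a fixed input, a size bound $n$ can then prove equalities that need a ground bound of $2^{2^{\Omega(n\log n)}}$. No method confined to derivations with terms of size $n$ gains more than $2^{2^{O(n\log n)}}$, and on linear equations none gains more than $2^{O(n)}$.

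Leidinger and Weidenbach report that their implementation slows down in the presence of many variables. Limiting their number is a natural response. Theorem 11 shows that, once derived equations may be instantiated freely, every such limit has a doubly exponential worst-case price compared with a limit that is larger by one.

Our results concern size bounds and derivations. They do not bound the running time of a complete saturation by CC°(𝒳), and $E^*$ is a constructed example. The gain on the benchmarks of [10] and the best constant in the top exponent remain open.

## References

1. F. Baader, T. Nipkow. *Term Rewriting and All That.* Cambridge University Press, 1998.
2. M. Baaz, A. Leitsch. Complexity of resolution proofs and function introduction. *Ann. Pure Appl. Logic* 57, 1992.
3. E. Ben-Sasson, A. Wigderson. Short proofs are narrow – resolution made simple. *J. ACM* 48, 2001.
4. C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.
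5. M. R. Bridson, T. R. Riley. Free and fragmenting filling length. *J. Algebra* 307, 2007.
6. A. Haken. The intractability of resolution. *Theoret. Comput. Sci.* 39, 1985.
7. R. Hirsch, I. Hodkinson, R. D. Maddux. Provability with finitely many variables. *Bull. Symbolic Logic* 8, 2002.
8. J. Hurd. Congruence classes with logic variables. *Logic J. IGPL* 9, 2001.
9. J. Krajíček, P. Pudlák. The number of proof lines and the size of proofs in first order logic. *Arch. Math. Logic* 27, 1988.
10. H. Leidinger, C. Weidenbach. Non-ground congruence closure. arXiv:2412.10066, 2024.
11. G. Nelson, D. C. Oppen. Fast decision procedures based on congruence closure. *J. ACM* 27, 1980.
12. J. A. Navarro Pérez, A. Voronkov. Proof systems for effectively propositional logic. *IJCAR*, 2008.
13. D. A. Plaisted, Y. Zhu. *The Efficiency of Theorem Proving Strategies.* Vieweg, 1997.
14. R. Statman. Lower bounds on Herbrand's theorem. *Proc. Amer. Math. Soc.* 75, 1979.

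## Appendix: Missing Proofs

### Proof of Lemma 4

*Termination.* A class covers exactly the instances of the pairs of terms of its normal class. Up to renaming there are finitely many pairs of terms of size at most $n$. Hence only finitely many sets of covered pairs are possible. A class that has been in the state is subsumed by some class of every later state. So Merge and Deduction apply finitely often, and therefore Subsumption does too.

*Soundness.* Call a set of terms *good* if any two of them are related by $\vdash_n$. Suppose $A$ is good and $y$ is free in $A$. Renaming $y$ to a fresh variable gives a good set, by Instance. This set shares with $A$ a term that does not contain $y$, so their union is good. Renaming the free variables one after another shows that $\operatorname{norm}(A)$ is good.

The initial classes are good. In Merge, each term of $C$ is related to $u\mu=v\mu$ by Instance. In Deduction, the two terms are related by Congruence. Thus all classes and their normal classes are good. A covered pair of terms of size at most $n$ is derivable by one more use of Instance.

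*Completeness.* We show by induction that the final state covers every equation of a derivation with size bound $n$. Instances of $E$ and equations $u\approx u$ are covered initially and remain covered. Symmetry and Instance preserve covering.

For Transitivity, let $\{u,t\}\subseteq\operatorname{norm}(A)\theta$ and $\{t,v\}\subseteq\operatorname{norm}(B)\theta$, using variable-disjoint copies. The two preimages of $t$ have a most general unifier $\mu$, and $\theta=\mu\theta'$ for some $\theta'$. After applying $\mu$, the preimages of $u,t,v$ still generalize $u,t,v$, so they have size at most $n$. The class $C$ of the corresponding Merge step therefore covers $(u,v)$. Since the state is final, one of its classes subsumes $C$.

For Congruence, apply Deduction to preimages of the premises. The two resulting terms generalize the sides of the conclusion, so they have size at most $n$. Again their class is subsumed in the final state. ∎

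### Proof of Theorem 5

Consider only equations within the bounds $n$ and $k$. Let $S_0$ contain the instances of $E$ and the equations $u\approx u$. Let $S_{i+1}$ contain $S_i$ and all its consequences by one rule application. Each $S_i$ is closed under renaming. Writing both sides in prefix notation, padded to length $n$, shows that there are at most $K$ equations up to renaming. Hence $S_K$ contains all derivable equations.

We claim the following. If $u\approx v\in S_i$ and $\sigma$ maps its variables to ground terms of size at most $h$, where $h\ge1$, then $u\sigma\approx v\sigma$ follows from at most $a^i$ ground instances of $E$ with sides of size at most $hn^{i+1}$.

This is clear for $i=0$. For Symmetry, Transitivity and Congruence, apply the induction hypothesis to the at most $a$ premises, sending any additional variables to a constant. For Instance with substitution $\theta$, let $x$ be a variable of the premise. Then $x\theta$ is a subterm of the conclusion, so $\operatorname{size}(x\theta\sigma)\le nh$. Apply the induction hypothesis with $\theta\sigma$ and $nh$.

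The theorem is the case $i=K$, $h=1$. ∎

### Proof of Theorem 6

Fix a set $X$ of $4n$ variables, and let $\mathcal L$ be the set of linear terms over $X$ of size at most $n$. Call a substitution $\theta$ *disjoint* on $(u,v)$ if no variable occurs twice in the list of terms $x\theta$, where $x$ ranges over $\operatorname{vars}(u)\cup\operatorname{vars}(v)$.

Let $\sim_0$ be the equivalence relation on $\mathcal L$ generated by the renamings of equations of $E$ that lie in $\mathcal L^2$. Let $\sim_{i+1}$ be the equivalence relation generated by $\sim_i$ and all pairs in $\mathcal L^2$ obtained from $\sim_i$ by one Congruence step or one disjoint instantiation. Every $\sim_i$ is invariant under the symmetric group of $X$. Let $\sim$ be their union.

*The sequence stabilizes quickly.* Up to a permutation of $X$, a linear term is determined by the result of replacing all its variables by one placeholder. So $\mathcal L$ has at most $r=(|\Omega|+2)^n$ orbits. Fix a representative of each orbit.

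If $\sim_{i+1}$ differs from $\sim_i$, two equivalence classes are merged. If these classes lie in different orbits, the number of orbits of classes drops. Otherwise, after applying a permutation, one of them contains a representative, and the stabilizer of its class grows strictly. By Lagrange's theorem its order at least doubles. Stabilizers never shrink, and the number of orbits never grows. Once two consecutive relations agree, all later ones do. Hence ${\sim}={\sim_h}$ for

$$h=\lceil r\,(1+\log_2((4n)!))\rceil .$$

*If $E\vdash_n u\approx v$, then $(u,v)$ is an instance of a pair in $\sim$.* We use induction on the derivation. An instance of an equation of $E$ is an instance of a pair in $\sim_0$, and $(u,u)$ is an instance of $(x,x)$. Symmetry and Instance are immediate. For Congruence, rename apart the pairs that generalize the premises. They have at most $2n$ variables in total, and Congruence yields a pair in $\mathcal L^2$ that generalizes the conclusion.

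For Transitivity, let $u'\sim t'$ and $t''\sim v'$ generalize $(u,t)$ and $(t,v)$. Rename the two pairs apart within $X$. The terms $t',t''$ are linear, variable-disjoint and unifiable. Their most general unifier $\mu$ maps some variables of each term to subterms of the other term at pairwise parallel positions, and fixes all other variables. Thus $\mu$ is disjoint on both pairs. The terms $u'\mu$, $t'\mu=t''\mu$ and $v'\mu$ are linear and jointly generalize $u,t,v$, so they lie in $\mathcal L$. It follows that $u'\mu\sim v'\mu$.

*Sizes grow additively.* For $\sigma$ mapping $X$ to ground terms, put $\|\sigma\|=\sum_{x\in X}(\operatorname{size}(x\sigma)-1)$. We claim that if $u\sim_i v$, then $u\sigma\approx v\sigma$ follows from ground instances of $E$ with sides of size at most $n+2ni+\|\sigma\|$.

For the generators of $\sim_0$ this holds by linearity. Equivalence closure and Congruence use the same $\sigma$ for all premises and need no new instances. For a disjoint instance $(u\theta,v\theta)$, let $\sigma'$ agree with $\theta\sigma$ on the variables of $u$ and $v$, and send the rest of $X$ to a constant. For the variables $x$ of $u$ and $v$, the terms $x\theta$ have total size at most $2n$, and no variable occurs twice in them. Therefore $\|\sigma'\|\le2n+\|\sigma\|$, and the claim follows by induction.

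Finally, a ground equation derivable with size bound $n$ has the form $u\sigma\approx v\sigma$ with $u\sim_h v$ and $\|\sigma\|\le2n$. So $\operatorname{gb}_E(n,k)\le3n+2nh$. ∎

### Proof of Lemma 8

Every side of an equation begins with a control symbol, and the arguments of a configuration contain only constructors. So all steps take place at the root. The control symbol determines the type of a block. The last entry of the digit list determines $w$, where for $W_m$ we also use whether this entry is in the first or the second argument. Hence the blocks are disjoint.

We check each equation in both directions.

- Equation (1) changes $j$ by one within $[G_p]$.
- Equation (2) joins the element of $[G_p]$ with $j=k-1$ to $[N_p,\lambda]$. From right to left it requires $a_1^w$ to have the form $\mathsf d(\mathsf s(x))$, which forces $w=\lambda$.
- Equations (3) and (4) only move a split.
- Equation (5) joins $[N_{p_m},w]$ and $[I_m,w]$, with $i=0$. At a leaf it applies only for $m=1,4$.
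- In (6) the second argument is empty, so $x=a_k^w$. The step changes $i$ by one within $[I_m,w]$.
- In (7) we have $x=a_c^w$ and $y=a_{c+1}^w$ for some $c<k$. Since the digits are distinct, $C^w_{|w|}=[a_k^w]^i[a_c^w]R$ holds iff $|w|<T$ and $C^w_{|w|+1}=[0]^i[a_{c+1}^w]R$. So (7) joins $[I_m,w]$ and $[J_m,w]$, and never applies at a leaf.
- Equation (8) changes $i$ by one within $[J_m,w]$.
- In (9) we have $V=D^w$ and $R=C^w_{|w|+1}$ on either side, so it joins $[J_m,w]$ and $[W_m,w]$.
- Equations (10) and (11) move one entry across a split and exchange $a_i^w$ with $a_i^{wb_m}$. They stay in $[W_m,w]$.
- Equation (12) joins $[W_m,w]$ and $[N_{q_m},wb_m]$. From right to left it requires the last digit to match $\gamma_m$, which forces the node to end in $b_m$.
- In (13) the last argument is empty. So all counter digits are $a_k^w$, and $w$ is a leaf. The step joins $[I_1,w]$ and $[I_4,w]$.

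Thus each inner node $w$ and mode $m$ contribute a link

$$[N_{p_m},w]-[I_m,w]-[J_m,w]-[W_m,w]-[N_{q_m},wb_m],$$

and each leaf contributes $[N_0,w]-[I_1,w]-[I_4,w]-[N_2,w]$.

By downward induction on $|w|$, the blocks of $w$ and its descendants form a simple path from $[N_0,w]$ to $[N_2,w]$. For an inner node, this path consists of link 1, the path of $w0$, link 2 reversed, link 3, the path of $w1$, and link 4 reversed. Attaching $[G_0]$ and $[G_2]$ to the path of $\lambda$ completes the proof. ∎

### Proof of Lemma 9

Define $D$ and $C_j$ like $D^w$ and $C_j^w$, but with the digits $0,\mathsf d(x_1),\dots,\mathsf d(x_k)$. Put

$$N_p^j=N_p(\epsilon,D,\epsilon,C_j),\qquad \theta_b=\{x_i\mapsto g_b(x_i,x_i)\mid1\le i\le k\}.$$

For $j<T$ and every mode $m$, a chain of instances of $E^*$ gives

$$N^j_{p_m}\approx N^{j+1}_{q_m}\theta_{b_m}.$$

The chain starts with (5). It uses (6) for each initial maximal digit and (7) for the next digit, with (3) placing the pointer. It rewinds by (3) and (8), and applies (9). It then passes over both lists by (10) and (11), applies (12), and rewinds by (3) and (4).

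Similarly, (5), (3), (6) and (13) give $N_0^T\approx N_2^T$. Suppose that $N_0^{j+1}\approx N_2^{j+1}$ has been derived. Two uses of Instance give the second and fifth steps of

$$N_0^j\approx N_0^{j+1}\theta_0\approx N_2^{j+1}\theta_0\approx N_1^j\approx N_0^{j+1}\theta_1\approx N_2^{j+1}\theta_1\approx N_2^j .$$

The other steps are the chains of the four modes. By induction we obtain $N_0^0\approx N_2^0$.

For $1\le i\le k$ put

$$G_p^i=G_p(\mathsf s^{i-1}(0),x_i,[\mathsf d(x_{i+1}),\dots,\mathsf d(x_k)],[0]^n).$$

The following are instances of (2) and (1), respectively:

$$G_p^1\approx N_p^0\{x_1\mapsto\mathsf s(x_1)\},\qquad G_p^{i+1}\approx G_p^i\{x_i\mapsto\mathsf s(x_{i+1}),\ x_{i+1}\mapsto\mathsf s(x_{i+1})\}.$$

So we derive $G_0^i\approx G_2^i$ for $i=1,\dots,k$ in turn. The substitution $x_k\mapsto0$ then yields $t_0\approx t_2$.

Only the variables $x_1,\dots,x_k$ occur. A term headed by $G_p$ has size at most $5k+2n+5$. Every other side has one control symbol, four symbols $\epsilon$, and $n+k+1$ list entries. Each entry contributes at most five symbols, including its list constructor. So all sizes are at most $10n+10$. Each chain has $O(n)$ steps, which gives $O(nT)$ equations in total. ∎

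### Proof of Lemma 10

Fix a leaf $w$, and let $Y_w$ be the union of its four blocks. Deleting the edge between $[I_1,w]$ and $[I_4,w]$ cuts the path of Lemma 8 into two parts. Call an equation $u\approx v$ of the derivation, together with a grounding substitution $\sigma$, *crossing* if $u\sigma$ and $v\sigma$ are configurations in different parts.

*Step 1: some crossing equation has exactly one of its configurations in $Y_w$.* The conclusion $t_0\approx t_2$ is crossing, and neither side is in $Y_w$.

An equation $u\approx u$ is never crossing. Neither is a conclusion of Congruence: the arguments of a configuration are constructor terms, and such a term is equal modulo $E^*$ only to itself. If a crossing equation is obtained by Symmetry or Instance, then its premise is crossing with the same two configurations. If it is obtained by Transitivity, extend $\sigma$ to the middle term. By Lemma 8 and Birkhoff's theorem, the instance of the middle term is a configuration. So one premise is crossing, and it keeps one of the two configurations.

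Following crossing premises, we reach an instance of $E^*$. Its two configurations lie in $[I_1,w]$ and $[I_4,w]$, so both are in $Y_w$. Each move replaced at most one configuration. Hence we have passed a crossing equation with, say, $u\sigma\in Y_w$ and $v\sigma\notin Y_w$.

*Step 2: the digit list is written out in $u$.* Since $E^*\models u\approx v$, there is a rewrite chain from $u$ to $v$ on terms with variables. Under $\sigma$ it becomes a chain of configurations, so all its steps take place at the root. It crosses the deleted edge, so it uses (13). It leaves $Y_w$, so it uses (12).

Call a term *closed* if it has the form $r_1{:}\cdots{:}r_j{:}\epsilon$ with $j\ge0$. A term headed by $N_p,I_m,J_m$ or $W_m$ is *left-closed* if its first argument is closed, and *right-closed* if its second argument is. A term headed by $G_p$ is always left-closed, and is right-closed if its third argument is closed.

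The equations change these lists only by adding or removing entries at the front, and the right side of (2) has first argument $\epsilon$. So every root step preserves both properties in both directions. The terms in a step with (13) are left-closed, and those in a step with (12) are right-closed. Therefore $u$ has both properties. The entries of its first argument in reverse order, followed by those of its second argument, are terms $c_0,\dots,c_k$ with $c_i\sigma=a_i^w$.

*Step 3: one digit is written out in $u$.* Let $i\ge1$. The term $a_i^w$ has $\mathsf d$ at depth $0$, symbols $g_b$ at all positions of depths $1,\dots,T$, and copies of $\mathsf s^{k+1-i}(0)$ at depth $T+1$.

Suppose a variable $x$ occurs in $c_i$ at depth at most $T$. Then all maximal subterms of $x\sigma$ of the form $\mathsf s^j(0)$ have $j=k+1-i$, so $x\sigma$ determines $i$. Different indices $i$ thus require different variables. Since $u$ has fewer than $k$ variables, some $c_i$ with $i\ge1$ has no variable at depth at most $T$. It has one symbol $\mathsf d$, then $2^T-1$ symbols $g_b$, and below them $2^T$ further subterms. Hence $\operatorname{size}(u)\ge2^{T+1}$.

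The symbols of this $c_i$ at depths $1,\dots,T$ spell $w$ backwards. If the same term $u$ is obtained for a leaf $w'$, then $c_i$ also generalizes $a_i^{w'}$, which forces $w'=w$. The $2^T$ leaves therefore give $2^T$ different terms. ∎

### Proof of Theorem 11

The first statement combines Lemmas 9 and 10, since $T+1=(k+1)^n$. The upper bound in the second statement is Theorem 5.

For the lower bound, put $n_0=\lfloor n/10\rfloor-1$ and $k_0=\min(k,n_0)$, and form $t_0,t_2$ with these parameters. By Lemma 9, $E^*\vdash_{n,k}t_0\approx t_2$. By Lemma 8, every ground rewrite chain from $t_0$ to $t_2$ applies an equation at the root of a leaf configuration. Such a configuration has size at least $2^{(k_0+1)^{n_0}}$. Hence

$$\log_2\log_2\operatorname{gb}_{E^*}(n,k)\ge n_0\log_2(k_0+1).$$

Since $n_0\ge\max(1,n/30)$ and $1\le k\le2n$, the right side is $\Omega(n\log(k+1))$. ∎

### Proof of Corollary 12

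Part 1 follows from Lemmas 4 and 9.

For part 2, Birkhoff's theorem gives a rewrite chain from $t_0$ to $t_2$ that uses only $\operatorname{gnd}_{\mathcal M}(E^*)$. By Lemma 8 all its steps take place at the root, so all its terms lie in $\mathcal M$. The chain meets $[I_1,w]$ for each of the $2^T$ leaves $w$. Every term of such a block contains $a_1^w$ and so has size at least $2^{T+1}$.

For part 3, we show by induction that every class $A$ produced by CC(𝒳) has three properties.

- (a) Its terms have the same variables and are equal modulo $E^*$.
- (b) Each of its constraints contains the atom $u\in\mathcal M$ for every term $u$ of $A$.
- (c) If a grounding substitution maps one term of $A$ to a configuration, then it maps all of them to configurations, and the blocks met form a subpath.

The initial classes have these properties, by Lemma 8 in the case of (c). By (a) there are no free variables, so normalization adds no terms. Both rules preserve (a).

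Merge preserves (b) because it conjoins a constraint of each parent to every term. It preserves (c) because the instances of the two parents share a term, so their subpaths overlap. Deduction preserves (b) because it inherits the atoms for $f(\bar u)$ and $f(\bar v)$, which $\mu$ turns into the atoms for the two new terms. It preserves (c) because, if one new term is instantiated to a configuration, its arguments are constructor terms, and the two instances coincide.

Now suppose that $t_0$ and $t_2$ lie in a common ground class of $A$. By (a), they are images of terms of $A$ under a single substitution $\sigma$. Since a constraint of $A$ is true under an extension of $\sigma$, property (b) shows that $\sigma$ maps all terms of $A$ into $\mathcal M$. By (c), the images meet every block, in particular $[I_1,w]$ for every leaf $w$. This gives both bounds. ∎
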